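# Representation Learning from the Constraint in Low-Rank CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the constraint of a low-rank Constrained Markov Decision Process (CMDP) can make its representation easier to learn. We use the model of Liu et al. (2026): the features lie in a finite class $\Phi$, the utility is deterministic and linear in them, and auxiliary roll-ins are not charged. For almost every utility vector, any candidate that interpolates the observed utilities spans the whole true representation on the data. We use this to design `USRL` (Utility-Supervised Representation Learning), whose regret and violation over $K$ rounds are $\widetilde O(dH^2\sqrt K+\mathrm{poly}(d,H)|\mathcal A|\log|\Phi|)$, without cancellation or Slater's condition. The cost of not knowing the features is therefore additive. We prove that the usual $\sqrt{K|\mathcal A|\log|\Phi|}$ cost returns if the utility is degenerate, if it is noisy, or if the roll-ins are charged. We also determine the trade-off between regret and the number of free roll-ins.

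## 1 Introduction

In a CMDP, an agent maximizes expected reward subject to a lower bound on expected utility. With known linear features, regret and violation of order $\mathrm{poly}(d,H)\sqrt K$ are achievable (Ghosh et al., 2022; Z. Zhou, 2026). With unknown features, the number of actions and $\log|\Phi|$ multiply the leading term. In the worst case this is unavoidable even without constraints (Huang and Cheng, 2026).

Work on low-rank CMDPs treats the constraint as a further burden on the representation (Liu et al., 2026; C. Zhou et al., 2026). In the model of Liu et al., however, every observed utility is an exact linear measurement of the unknown feature vector. Their method fits features to Bellman backups and has no supervised loss on this measurement. *Can the constraint itself supervise the representation?* The apparent obstacle is that the utility measures one direction out of $d$, while the transitions depend on all of them.

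**Table 1.** Bounds up to logarithms, with $A=|\mathcal A|$ and Slater gap $\gamma$. The fourth and fifth rows also hide the log-size of the class, and the fourth hides the discount factor. The last three rows do not charge auxiliary roll-ins.

| Paper | Features | Constraint | Regret (and violation) |
|---|---|---|---|
| Zanette et al. (2020) | known | no | $dH^2\sqrt K$ |
| Ghosh et al. (2022) | known | yes | $d^{3/2}H^2\sqrt K/\gamma$ |
| Z. Zhou (2026) | known | yes | $d^{5/2}H^2\sqrt K$ |
| C. Zhou et al. (2026) | unknown, model class given | yes | $Ad^2\sqrt K$ |
| Liu et al. (2026) | unknown | yes | $d^2H^3A^{3/2}K^{3/4}/\gamma$ |
| **This work**, almost every utility | unknown | yes | $dH^2\sqrt K+\mathrm{poly}(d,H)A\log\lvert\Phi\rvert$ |

We show that one direction is enough, outside a null set of utility vectors. The leading term of `USRL` equals that of Zanette et al. for known features and no constraint. When every trajectory is counted, the representation costs order $1/\varepsilon$ samples for accuracy $\varepsilon$, instead of $1/\varepsilon^2$. Our lower bounds show that the regret has the optimal dependence on $K$, $A$, $\log|\Phi|$ and the number of free roll-ins, up to logarithms and factors polynomial in $d$ and $H$.

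## 2 Problem Formulation

### 2.1 CMDP Preliminaries

The CMDP has a standard Borel state space $\mathcal S$, $A\ge2$ actions, horizon $H$, initial state $s_1$, and kernels $P_h$. We write $z=(s,a)$. The reward $r_h(z)$ and utility $g_h(z)$ lie in $[0,1]$, are deterministic, and are observed only at visited pairs. For $j\in\{r,g\}$, let $V^\pi_{j,h}$ and $Q^\pi_{j,h}$ be the value functions, and let $V_j^\pi=V^\pi_{j,1}(s_1)$.

Let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. We assume feasibility but no Slater gap. For deployed Markov policies $\pi^1,\dots,\pi^K$, define
$$\mathrm{Regret}_+=\sum_k\big(V_r^{\pi^\star}-V_r^{\pi^k}\big)_+,\qquad \mathrm{Violation}_+=\sum_k\big(b-V_g^{\pi^k}\big)_+.$$
These dominate the quantities bounded by Liu et al.

**Access model.** Round $k$ runs $\pi^k$ once. A *step-$h$ probe* is an uncharged trajectory that follows $\pi^k$ to step $h$ and then takes a uniform action. Liu et al. use two probes per step and round. We use one with probability $q\in(0,1]$, and keep only its last pair and the utility there.

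### 2.2 Low-Rank MDPs and Revealing Utilities

We assume
$$P_h(\cdot\mid z)=\langle\phi_h^\star(z),\mu_h(\cdot)\rangle,\qquad r_h=\langle\phi^\star_h,\theta_{r,h}\rangle,\qquad g_h=\langle\phi^\star_h,\theta_{g,h}\rangle.$$
Here $\phi^\star_h(z)\in\mathbb R^d$ has norm at most 1, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $0\le f\le1$. The learner knows only a finite class $\Phi=\prod_h\Phi_h$ containing $\phi^\star$.

The space $\mathcal F_h=\{\langle\phi_h^\star,w\rangle:w\in\mathbb R^d\}$ contains $r_h$, $g_h$, and $P_hV$ for every bounded $V$. Let $\nu_{h+1}$ be the product of $\sum_l|\mu_{h,l}|$ with counting measure on actions, and define $\nu_1$ likewise from the point mass at $s_1$. Each $\nu_h$ has mass at most $M=2d^2A$. It dominates the law of a step-$h$ pair, conditional on anything generated before that pair's state.

For a finite set $Z$ of pairs, let $\mathrm{span}_Z(\phi)\subseteq\mathbb R^Z$ consist of the restrictions to $Z$ of the functions $\langle\phi,w\rangle$.

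**Definition 1 (Revealing utility).** A set $Z$ is *deceptive* at step $h$ if some $\phi\in\Phi_h$ satisfies
$$g_h|_Z\in\mathrm{span}_Z(\phi)\quad\text{and}\quad\mathrm{span}_Z(\phi_h^\star)\not\subseteq\mathrm{span}_Z(\phi).$$
The utility is *revealing* if, for all $h$ and $\rho\le d+1$, the deceptive $\rho$-tuples form a $\nu_h^{\otimes\rho}$-null set.

**Lemma 1 (Identification).** Fix any $\phi^\star$, $\mu$ and $\Phi$.

(a) Lebesgue-almost every $\theta_g$ is revealing.

(b) If the utility is revealing, then almost surely no set of observed pairs is deceptive.

(c) Suppose the coordinates of $\theta_g$ are drawn independently, each uniformly from $2^m$ values. A learner that records at most $2K$ pairs per step records a deceptive set with probability at most $H|\Phi|(d+1)(2KM)^{d+1}2^{-m}$.

Part (a) is not vacuous, since every $\theta_{g,h}$ within distance $1/2$ of $\mu_h(\mathcal S)/2$ gives a utility in $[0,1]$. If all candidates are one-hot, as in block MDPs, it suffices that each $\theta_{g,h}$ has distinct coordinates.

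## 3 Utility-Supervised Representation Learning

Fix $\delta\in(0,1)$, and put $\iota=\log(2dAHK/\delta)$ and $\Lambda=d+\log|\Phi|$. For absolute constants $C_0,C_1,C_2$, chosen large in this order, set
$$G=\frac{C_0A\Lambda\iota}{q},\qquad\beta=C_1H\sqrt{d\iota},\qquad\alpha=\frac{\sqrt{d\iota}}{G},$$
$$U=2HK\log A,\qquad K_0=\big\lceil C_2(d^5H^2\iota^3+d^3HG\iota^2)\big\rceil.$$

### 3.1 Algorithm Overview

**Algorithm 1 (`USRL`).** For $k=1,\dots,K$:

1. For each $h$, compute coordinates $\psi_{k,h}$ by minimum-rank interpolation.
2. Compute $\pi^k$ by optimistic planning. In the *warm-up* rounds $k\le K_0$, plan with $r$, $g$ and $b$ replaced by zero.
3. Deploy $\pi^k$ and record its pairs $z_{k,h}=(s_{k,h},a_{k,h})$. Independently for each $h$, run a probe with probability $q$.
4. Assign each $z_{k,h}$ a weight $\omega_{k,h}$.

**Representation Learning.** Let $Z=Z_{k,h}$ be the set of step-$h$ pairs recorded before round $k$, including those of probes. Among all $\phi\in\Phi_h$ with $g_h|_Z\in\mathrm{span}_Z(\phi)$, choose $\hat\phi=\hat\phi_{k,h}$ to minimize $\dim\mathrm{span}_Z(\phi)$. Since $\phi_h^\star$ is a candidate,
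$$\mathrm{span}_Z(\hat\phi)=\mathrm{span}_Z(\phi^\star_h)\tag{1}$$
unless $Z$ is deceptive.

Choose *anchors* $y_1,\dots,y_\rho\in Z$ whose images form a maximum-volume basis of the span of $\hat\phi(Z)$. Set $\psi_{k,h}(z)=c$ if $\hat\phi(z)=\sum_lc_l\hat\phi(y_l)$ for some $c\in[-1,1]^\rho$. Otherwise set $\psi_{k,h}(z)=0$. By Cramer's rule, every $z\in Z$ falls in the first case.

**Weight Update.** For $f\in\mathcal F_h$, define
$$\|f\|_{k,h}^2=\sum_{i<k}\omega_{i,h}f(z_{i,h})^2+\frac1d\max_{z\in Z_{k,h}}f(z)^2,$$
where an empty maximum is zero. Let
$$\sigma_{k,h}(z)=\sup\{|f(z)|:f\in\mathcal F_h,\ \|f\|_{k,h}\le1\}\in[0,\infty],\qquad \omega_{k,h}=\min\Big\{1,\frac{\alpha}{\sigma_{k,h}(z_{k,h})}\Big\}.$$
The weight depends only on the restriction of $\mathcal F_h$ to $Z_{k+1,h}$. By (1), the learner can compute it from $\hat\phi_{k+1,h}$.

**Policy Update.** Parameters $u_h\in[0,U]^\rho$ and $v_{r,h},v_{g,h}\in[0,2H]^\rho$ define
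$$\pi_h(a\mid s)\propto e^{\langle\psi_{k,h}(s,a),u_h\rangle},\qquad V_{j,h}(s)=\sum_a\pi_h(a\mid s)\,\mathrm{clip}_{[0,H]}\langle\psi_{k,h}(s,a),v_{j,h}\rangle,$$
with $V_{j,H+1}=0$. Let
$$\mathcal L_{j,h}(v)=\sum_{i<k}\omega_{i,h}\big(\langle\psi_{k,h}(z_{i,h}),v\rangle-j_h(z_{i,h})-V_{j,h+1}(s_{i,h+1})\big)^2.$$
The planner maximizes $V_{r,1}(s_1)$ subject to $V_{g,1}(s_1)\ge b-H/K$ and
$$\mathcal L_{j,h}(v_{j,h})\le\min_{v\in[0,2H]^\rho}\mathcal L_{j,h}(v)+\beta^2\qquad\text{for all }j,h.\tag{2}$$
It returns the resulting $\pi$, or the uniform policy if the program is infeasible.

**Computation.** The representation step solves one linear system per candidate and uses no discriminators. The planning problem has at most $3dH$ variables but is not convex.

## 4 Main Results

Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 1.** If the utility is revealing, then with probability at least $1-\delta$, `USRL` satisfies
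$$\mathrm{Regret}_+,\ \mathrm{Violation}_+\ \le\ C\iota^3\Big(dH^2\sqrt K+\frac{d^3H^2A\Lambda}{q}+d^5H^3\Big).$$

Taking $q=1$ stays within the protocol of Liu et al. By Lemma 1(c), $C\Lambda\iota$ random bits per coordinate of $\theta_g$ can replace the revealing assumption, at the cost of another $\delta$ in failure probability.

The next theorem allows the learner $n$ free trajectories, run with arbitrary policies at arbitrary times.

**Theorem 2.** Let $\ell\ge1$ be an integer with $A\ell\le K$. In each case below there is a family of instances with $d,H\le3$ and $b=0$ such that every learner has the stated expected regret on some member.

(a) With $\log|\Phi|\le\ell\log(32(K+n))$, and for *every* valid $\theta_g$: at least $c\min\{KA\ell/n,\sqrt{KA\ell}\}$.

(b) With $|\Phi|=A^\ell$ and $g\equiv1/2$: at least $cK\sqrt{A\ell/(K+n)}$. The same holds for every $\theta_g$ with entries in $[0,1]$ if utilities are observed as independent Bernoulli samples.

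(c) With $|\Phi|=1$: at least $cK/\sqrt{K+n}$.

Thus, for $n\le2HK$, removing genericity, exact observation or free probes restores regret $\widetilde\Omega(\sqrt{KA\log|\Phi|})$.

**Corollary 1 (The value of free roll-ins).** Let $d,H\ge3$, $0\le n\le2HK$ and $\log(96HK)\le L\le K/A$. Over revealing instances with $\log|\Phi|\le L$, the minimax value of $\mathbb E\max\{\mathrm{Regret}_+,\mathrm{Violation}_+\}$ with $n$ free trajectories is
$$\sqrt K+\min\Big\{\frac{KAL}{n},\ \sqrt{KAL}\Big\},$$
up to factors polynomial in $d$, $H$ and $\log K$.

So about $AL\sqrt K$ free roll-ins are necessary and sufficient to remove $A$ and $L$ from the rate.

**Corollary 2 (All trajectories counted).** For a revealing utility, an $\varepsilon$-optimal and $\varepsilon$-feasible mixture policy can be found with high probability from
$$\widetilde O\Big(\frac{d^2H^4}{\varepsilon^2}+\frac{d^3H^3(A\Lambda+d^2)}{\varepsilon}\Big)$$
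trajectories.

### 4.1 Proof Sketch

We analyze the version of `USRL` that substitutes $\phi^\star_h$ for $\hat\phi$ whenever (1) fails. It coincides with the real algorithm unless a deceptive set is recorded. The lemmas below are proved in the appendices.

**Step 1: Bounding the representation error.** Call $z$ *good* at $(k,h)$ if
$$\phi_h^\star(z)=\sum_l\psi_{k,h}(z)_l\,\phi_h^\star(y_l).$$
By (1), $\hat\phi$ and $\phi_h^\star$ obey the same linear relations on $Z_{k,h}$, so all recorded pairs are good. Unplayed actions need not be. Let $B_{k,h}$ be the set of states at which some action is not good, and let $p_{k,h}$ be the law of $s_h$ under $\pi^k$.

**Lemma 2 (Past errors).** With probability at least $1-\delta/4$, for all $k,h$ and $B=B_{k,h}$,
$$\sum_{i<k}p_{i,h}(B)\le G,\qquad\text{and for }h\ge2,\quad\sum_{i<k}\big[\mathbf 1\{s_{i,h}\in B\}+P_{h-1}(B\mid z_{i,h-1})\big]\le6G.$$

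**Lemma 3 (Future errors).** On this event, fix $h$ and split the rounds into consecutive blocks $I_t$ with first rounds $k_t$. Then $m_t=\sum_{i\in I_t}p_{i,h}(B_{k_t,h})$ satisfies $\sum_t\log(1+m_t/(2G))\le d\iota$.

**Step 2: Bounding the estimation error.** The regression targets depend on $\hat\phi$ at unplayed actions. A union bound over $\Phi$ would therefore put $\log|\Phi|$ in the leading term. We instead compare with the targets built from $\phi^\star$, and treat the difference as a corruption of total size $O(HG)$.

**Lemma 4 (Regression).** With probability at least $1-\delta/2$, Lemma 2 and the following hold for all $k,h,j$ and all planner parameters. Let $\bar V:\mathcal S\to[0,H]$ agree with $V_{j,h+1}$ outside $B_{k,h+1}$, with $\bar V=0$ if $h=H$. Put $\bar f=j_h+P_h\bar V$.

(a) The vector $\bar v=(\bar f(y_l))_l$ passes test (2).

(b) Every $v$ passing (2) satisfies $|\langle\psi_{k,h}(z),v\rangle-\bar f(z)|\le3\beta\sigma_{k,h}(z)$ at good pairs.

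Let $\mathbb E_k$ condition on the history before round $k$, and define
$$w_{k,h}=\min\{H,3\beta\sigma_{k,h}(z_{k,h})\},\qquad \mathrm{err}_k=\sum_h\big[Hp_{k,h}(B_{k,h})+\mathbb E_kw_{k,h}\big].$$
Let $\chi_k$ be the largest probability, over all policies, that $s_h\in B_{k,h}$ for some $h$.

**Lemma 5 (Optimism).** On the event of Lemma 4, both shortfalls of a round $k>K_0$ are at most $\mathrm{err}_k+H/K$. For $k\le K_0$, we have $H\chi_k\le\mathrm{err}_k+H/K$.

**Step 3: Summing the errors.** Identity (1) does not reveal the scale of the features, so the elliptical potential argument cannot be applied to all rounds at once. It does apply to rounds covered by one set of anchors.

**Lemma 6 (Local potential).** If $I\subseteq\{k_0,\dots,K\}$ and $s_{k,h}\notin B_{k_0,h}$ for all $k\in I$, then $\sum_{k\in I}w_{k,h}\le CHd\iota(\sqrt{|I|}+G)$.

Lemma 3 shows that $O(d\iota)$ sets of anchors suffice, which gives a $d^{3/2}\sqrt K$ rate. The warm-up produces one set that covers every policy except with probability $1/d$. This removes the extra $\sqrt d$.

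## 5 Limitations

The upper bound needs exact realizability and exactly observed utilities, both of which Liu et al. assume. The null set it excludes contains natural utilities, such as constants. Theorem 2(b) shows that neither such utilities nor constant-level noise can be accommodated. We do not treat small noise.

The planner has no polynomial-time guarantee, unlike those of Ghosh et al. and Z. Zhou. We make no optimality claim for the powers of $d$ and $H$, and we report no experiments.

## 6 Conclusion

In the low-rank CMDP model of Liu et al., almost every utility identifies the representation on the data. With uncharged roll-ins, this makes the cost of unknown features additive, and that cost has the optimal order in $|\mathcal A|\log|\Phi|$. An efficient planner and the exact dependence on the utility's noise level remain open.

# Supplementary Materials

## A Related Work

**Representation Learning from Side Signals.** Lyle et al. (2021) study how random auxiliary rewards shape learned features. Lee et al. (2023) assume that latent states are shown after each episode. Here, hindsight access to the feature span is derived from one scalar utility. Testing many linear identities through one random combination goes back to Freivalds (1977). We know of no earlier use of this idea to separate generic from worst-case rates in low-rank MDPs.

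**Constrained and Linear MDPs.** The closest technical work is Z. Zhou (2026), which assumes known features. It uses bases of observed features in the sense of Awerbuch and Kleinberg (2008), integrates their entries against a dominating measure as in Lemma 7, and bounds the mass of uncovered states. It also selects a softmax policy by continuity, as Lemma 8 does. It restarts regression when a basis changes, whereas we keep all data.

The volume argument of Lemma 3 appears in Huang and Cheng (2026). Our global optimism follows Zanette et al. (2020), and our weights follow He et al. (2022). Theorem 2(a) uses an apple-tasting instance (Helmbold et al., 2000). Parts (b) and (c) are the standard argument of Auer et al. (2002).

## B Proof of Identification

**Proof of Lemma 1.** We first show that every deceptive set $Z$ has a deceptive subset of size at most $d+1$. Let $\phi$ witness deception. Choose $y_1,\dots,y_\rho\in Z$ whose images form a basis of the span of $\phi(Z)$, and write $\phi(z)=\sum_lc_l(z)\phi(y_l)$. If $\phi_h^\star$ obeyed the same identity for every $z\in Z$, it would be a linear image of $\phi$ on $Z$, contrary to deception. Any $z$ at which the identity fails gives the deceptive set $\{y_1,\dots,y_\rho,z\}$.

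Now fix a tuple $y$ and $\phi\in\Phi_h$. The set
$$\{\theta:\langle\phi^\star_h,\theta\rangle|_y\in\mathrm{span}_y(\phi)\}$$
is a linear subspace. It is proper exactly when $\mathrm{span}_y(\phi_h^\star)\not\subseteq\mathrm{span}_y(\phi)$. So $y$ is deceptive only if $\theta_{g,h}$ lies in a union of at most $|\Phi|$ proper subspaces. This union is Lebesgue-null, and Fubini's theorem gives (a).

The joint law of any $\rho$ distinct step-$h$ observations is dominated by $\nu_h^{\otimes\rho}$, whatever $\theta_g$ and the learner are. This gives (b).

In (c), a proper subspace has probability at most $2^{-m}$. Averaging over $\theta_g$, the $\nu_h^{\otimes\rho}$-measure of the deceptive tuples is at most $M^\rho|\Phi|2^{-m}$. Sum over $h$, over $\rho\le d+1$, and over the at most $(2K)^\rho$ choices of observations. ∎

## C Bounding the Representation Error

**Proof of Lemma 2.** Fix $h$. Reveal each round in two stages, first the deployed trajectory and then the probes. In Lemma 7, let $X_t$ be the step-$h$ pair recorded at stage $t$.

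A fixed candidate $\phi$ and anchor tuple $y$ determine the good pairs and the set $B$. (Take $\psi=0$ if the anchors' images are dependent.) We use two families of factors, each equal to 1 at the other stage:

- At the probe stage of round $i$, use $\mathbf 1\{\text{the step-}h\text{ probe is absent or good}\}\,e^{qp_{i,h}(B)/A}$. A probe that is not good occurs with probability at least $qp_{i,h}(B)/A$, so the conditional mean is at most 1.
- At the deployment stage, use $e^{Y_i-2p_{i,h}(B)}$, where $Y_i=\frac12[\mathbf 1\{s_{i,h}\in B\}+P_{h-1}(B\mid z_{i,h-1})]$. Since $Y_i\in[0,1]$ has conditional mean $p_{i,h}(B)$, this factor also has conditional mean at most 1.

Both factors are at most $e$. Apply Lemma 7 and Markov's inequality, with a union bound over $k$, $h$, $\phi$ and the anchors' indices. For $C_0$ large, all the products over $i<k$ are at most $e^{C_0\Lambda\iota}$ with probability at least $1-\delta/4$.

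For the algorithm's own $\hat\phi$ and anchors, every earlier probe is good. The first product then gives $\sum_{i<k}p_{i,h}(B)\le G$. The second gives $\sum_{i<k}Y_i\le2G+C_0\Lambda\iota\le3G$. ∎

**Proof of Lemma 3.** Let $x_i=\mathbb E^{\pi^i}\phi^\star_{h-1}(z_{h-1})$, so that $p_{i,h}(B)=\langle x_i,\mu_{h-1}(B)\rangle$. For $h=1$, take $x_i=e_1$ and $\mu_0(B)=\mathbf 1\{s_1\in B\}e_1$. Let $\mathcal K_k$ be the Minkowski sum of the ball of radius $d^{-1/2}$ and the segments $[-x_i,x_i]$ for $i<k$.

Fix a block with $m_t>0$. Put $w=\mu_{h-1}(B_{k_t,h})$ and $X=\sum_{i\in I_t}x_i$. By Lemma 2, $|\langle x,w\rangle|\le1+G\le2G$ on $\mathcal K_{k_t}$. Since $\langle X,w\rangle=m_t$, every chord of $\mathcal K_{k_t}$ parallel to $X$ has length at most $4G\|X\|/m_t$.

After the block, the body contains $\mathcal K_{k_t}+[-X,X]$, in which each such chord is longer by $2\|X\|$. Its volume has therefore grown by a factor of at least $1+m_t/(2G)$. The final body lies in the ball of radius $d^{-1/2}+K$. So the total growth is at most $(1+K\sqrt d)^d\le e^{d\iota}$. ∎

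## D Bounding the Estimation Error

**Proof of Lemma 4.** Fix $k,h$, and drop $h$ from $z_{i,h}$ and $\omega_{i,h}$. Define $\psi^\circ$ like $\psi$, with the same anchors but with $\phi^\star$ in place of $\hat\phi$. It equals $\psi$ at good pairs. Define $V^\circ$ like $V_{j,h+1}$, using $\psi^\circ$. Then $V^\circ=V_{j,h+1}$ outside $B_{k,h+1}$.

For $\Delta\in[-2H,2H]^\rho$, put
$$f_i=\langle\psi^\circ_{k,h}(z_i),\Delta\rangle,\qquad S=\sum_{i<k}\omega_if_i^2,\qquad\xi_i=V^\circ(s_{i,h+1})-P_hV^\circ(z_i).$$

*Noise.* We claim that with probability at least $1-\delta/4$, for all $k$, $h$, $\Delta$ and all parameters,
$$2\Big|\sum_{i<k}\omega_if_i\xi_i\Big|\le\frac S4+CH^2d\iota.\tag{3}$$
This is trivial for $h=H$. Otherwise reveal each round in four stages: the deployed trajectory through $z_i$, the rest of it, the step-$h$ probe, and the other probes. Each stage records at most one pair of step $h$ or $h+1$, and $\omega_i$ is determined after the first stage.

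Fix the anchors of both steps, $\Delta$, and the two parameter vectors of $V^\circ$. With $x_i=\omega_if_i/H^2$, use the factor $\exp(x_i\xi_i-x_i^2H^2/8)$ at the second stage. Its conditional mean is at most 1 by Hoeffding's lemma, and it is at most $e^2$ because $|\xi_i|\le H$.

Apply Lemma 7 with at most $2d$ anchors. Take a union bound over $k$, $h$, the anchors' indices, and a grid on the at most $3d$ real parameters. The parameter ranges and the Lipschitz constants of both sides of (3) are polynomial in $d,A,H,K$. A grid of log-size $O(d\iota)$ therefore suffices. The range of $\Delta$ is symmetric, so both signs are covered and (3) follows. No union bound over $\Phi$ is needed.

*Corruption.* Write $V_{j,h+1}(s_{i,h+1})-P_h\bar V(z_i)=\xi_i+c_i$. The functions $V_{j,h+1}$, $V^\circ$ and $\bar V$ agree outside $B_{k,h+1}$, so Lemma 2 gives $\sum_{i<k}|c_i|\le6GH$.

Choose $f\in\mathcal F_h$ with $f(y_l)=\Delta_l$, which is possible by (1). It equals $\langle\psi_{k,h},\Delta\rangle$ at good pairs. Hence $f(z_i)=f_i$ and $\|f\|_{k,h}^2\le S+4dH^2$. The weights ensure $\omega_i|f_i|\le\alpha\|f\|_{i,h}\le\alpha\|f\|_{k,h}$. Therefore
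$$2\Big|\sum_{i<k}\omega_if_ic_i\Big|\le12H\sqrt{d\iota}\,\|f\|_{k,h}\le\frac S4+145H^2d\iota.\tag{4}$$

*Conclusion.* At good pairs, $\langle\psi_{k,h},\bar v\rangle=\bar f$. Taking $\Delta=v-\bar v$ gives
$$\mathcal L_{j,h}(v)-\mathcal L_{j,h}(\bar v)=S-2\sum_{i<k}\omega_if_i(\xi_i+c_i)\ge\frac S2-\beta^2$$
by (3) and (4), for $C_1$ large. This proves (a). If $v$ passes (2), then $S\le4\beta^2$, so $\|f\|_{k,h}\le3\beta$. This proves (b). The same argument covers the zero signal used in the warm-up. ∎

**Proof of Lemma 5.** If $s_1\in B_{k,1}$, then $\mathrm{err}_k\ge H$ and there is nothing to prove. Assume otherwise. If the program is feasible, its solution satisfies
$$V_{j,1}(s_1)-V_j^{\pi^k}=\sum_h\mathbb E^{\pi^k}\Big[\mathrm{clip}_{[0,H]}\langle\psi_{k,h}(z_h),v_{j,h}\rangle-(j_h+P_hV_{j,h+1})(z_h)\Big]\le\mathrm{err}_k.\tag{5}$$
Indeed, each integrand is at most $H$. At good pairs it is also at most $3\beta\sigma_{k,h}(z_h)$, by Lemma 4(b) and the nonnegativity of the backup.

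Let $k>K_0$, and take $\pi^\circ$ from Lemma 8. Set $u_h$ and $v_{j,h}$ to the values of its logits and of $Q^{\pi^\circ}_{j,h}$ at the anchors. Then $V_{j,h}=V_{j,h}^{\pi^\circ}$ outside $B_{k,h}$. By Lemma 4(a) with $\bar V=V^{\pi^\circ}_{j,h+1}$, these parameters pass (2). So the program is feasible, with value at least $V_r^{\pi^\star}-H/K$. Now (5) bounds both shortfalls.

Let $k\le K_0$. Put $W_{H+1}=0$. Let $W_h=1$ on $B_{k,h}$, and $W_h(s)=\max_aP_hW_{h+1}(s,a)$ elsewhere. Then $W_1(s_1)=\chi_k$.

Consider the softmax policy with logits $UP_hW_{h+1}$, and let $W_h^\circ(s)$ be its probability of entering some $B_{k,h'}$, $h'\ge h$, from $s_h=s$. Softmax loses at most $(\log A)/U$ per step, so $W^\circ_1(s_1)\ge\chi_k-1/K$. Set $u_h$ and $v_{j,h}$ to the anchor values of these logits and of $HP_hW^\circ_{h+1}$. Then $V_{j,h}=HW_h^\circ$ outside $B_{k,h}$, and Lemma 4(a) again gives feasibility. The program's value is thus at least $H(\chi_k-1/K)$. By (5) for the zero signal, it is at most $\mathrm{err}_k$. ∎

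**Proof of Lemma 6.** Drop $h$ and write $\sigma_k=\sigma_k(z_k)$. For $k\in I$, let $c_k=\psi_{k_0}(z_k)\in[-1,1]^\rho$. If $f\in\mathcal F_h$ takes the values $x\in\mathbb R^\rho$ at the anchors of round $k_0$, then $f(z_k)=\langle c_k,x\rangle$ and
$$\|f\|_k^2\ge x^\top\Sigma_kx,\qquad\Sigma_k=d^{-2}\mathrm{Id}+\sum_{i\in I,\,i<k}\omega_ic_ic_i^\top.$$
Thus $\sigma_k\le\|c_k\|_{\Sigma_k^{-1}}$. By (9), the numbers $t_k=\min\{1,\omega_k\sigma_k^2\}$ sum to at most $2d\log(1+d^3K)\le6d\iota$.

If $\omega_k=1$, then $w_k\le3\beta\sqrt{t_k}$. If $\omega_k<1$, then $\omega_k\sigma_k^2=\alpha\sigma_k$, so $w_k\le(3\beta/\alpha)t_k=3C_1HGt_k$. Sum these bounds, using Cauchy–Schwarz for the first kind. ∎

## E Bounding the Regret and Violation

**Proof of Theorem 1.** If $K\le K_0$, the trivial bound $HK_0$ suffices. Assume $K>K_0$ and work on the event of Lemma 4.

*A first bound.* For each $h$, form the blocks of Lemma 3 by closing a block as soon as $m_t\ge2G$. There are at most $3d\iota$ blocks, and each has $m_t\le3G$. Let $\tilde B_{k,h}$ be the set $B_{k_t,h}$ for the block containing $k$. It is determined before round $k$, and $\sum_kp_{k,h}(\tilde B_{k,h})\le9Gd\iota$. Lemma 3 with singleton blocks also gives $\sum_kp_{k,h}(B_{k,h})\le4Gd\iota$.

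Put $\tilde w_{k,h}=w_{k,h}\mathbf 1\{s_{k,h}\notin\tilde B_{k,h}\}$. By (8), except with probability $\delta/4$, for all $K'\le K$,
$$\sum_{k\le K'}\mathrm{err}_k\le CH^2Gd\iota+2\sum_h\sum_{k\le K'}\tilde w_{k,h}.\tag{6}$$
For any set $J$ of rounds, apply Lemma 6 within each block and Cauchy–Schwarz across blocks:
$$\sum_{k\in J}\tilde w_{k,h}\le CH\big[(d\iota)^{3/2}\sqrt{|J|}+(d\iota)^2G\big].\tag{7}$$
The constants in (6) and (7) do not depend on $C_2$.

*The warm-up.* For $C_2$ large, (7) bounds the right side of (6) at $K'=K_0$ by $HK_0/(2d)$. Let $k^*$ minimize $\chi_k$ over $k\le K_0$. Lemma 5 gives $\chi_{k^*}\le1/(2d)+1/K\le1/d$.

*The remaining rounds.* Let $J_h=\{k>K_0:s_{k,h}\in B_{k^*,h}\}$. The index $k^*$ is determined by the end of the warm-up. By (8), $|J_h|\le2K/d+C\iota$ for all $h$, except with probability $\delta/4$. Apply (7) to $J_h$, and Lemma 6 with $k_0=k^*$ to the other rounds after $K_0$. Then (6) yields
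$$\sum_{k\le K}\mathrm{err}_k\le C\big(dH^2\iota^{3/2}\sqrt K+HK_0\big).$$
The warm-up costs at most $HK_0$, and Lemma 5 covers the later rounds. Substituting $K_0$ and $G$ completes the proof. ∎

**Proof of Corollary 1.** Take $\delta=1/K$. If $n\ge\sqrt{KAL}$, run `USRL` with $q=n/(4HK)$, and stop probing if the budget runs out. By (8), this happens with probability at most $e^{-n/2}$, which adds $O(H)$ to the expectation.

If $n<\sqrt{KAL}$, deploy each probe as a charged round, and stop after $K$ rounds in total. This adds at most $qH^2K$ in expectation. Choosing $q=\min\{1,\sqrt{d^3A\Lambda/K}\}$ gives $\widetilde O(H^2\sqrt{d^3A\Lambda K}+d^5H^3)$; when $q=1$, use the trivial bound $HK$.

For the lower bound, use Theorem 2(a) with $\ell=\lfloor L/\log(96HK)\rfloor$. By Lemma 1(a), one $\theta_g$ is revealing for the whole finite family. Also use Theorem 2(c), whose instances are revealing because $|\Phi|=1$. Pad with zero coordinates and dummy steps as needed. ∎

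**Proof of Corollary 2.** Take $q=1/H$, so that $\widetilde O(K)$ trajectories are used with high probability. Output the uniform mixture of the deployed policies, with $K$ large enough that the bound of Theorem 1 is at most $\varepsilon K$. ∎

## F Proof of the Lower Bounds

In each construction, step 1 has constant features and zero reward, and leads to a uniformly random step-2 state. The last step leads to a terminal state. The features are probability vectors and the coordinates of $\mu_h$ are probability measures, so the normalization holds.

**Proof of Theorem 2(a).** Let $R=\max\{n,\sqrt{KA\ell}\}\ge A\ell$. Take the least integer $N$ for which $D=N(A-1)$ satisfies $\ell D\ge16R$. Then $D\ge32$ and $\ell D\le32R$.

The step-2 states form $\ell$ groups of size $N$. Action 0 has feature $e_1$ and reward $1/2$. Each group has $D$ pairs with a nonzero action. One of them is *hidden*, with feature $e_2$ and reward 1. The rest have feature $e_3$ and reward 0. The class $\Phi$ lists all $D^\ell$ choices of hidden pairs, and we draw one uniformly.

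Fix a group, and call a play of a nonzero action in it a *trial*. The group is *open* while its hidden pair is untried and it has had fewer than $D/2$ trials. All failed trials give the same reward and utility. So while the group is open, the hidden pair is conditionally uniform on the untried pairs, and a trial succeeds with probability at most $2/D\le1/4$.

Let $T$ and $F$ count the deployed and free trials made while the group is open. We have $\mathbb EF\le n/\ell\le D/16$. The loss of a deployed visit to the group is nonnegative and equals
$$\tfrac12\mathbf 1\{\text{the state is that of the hidden pair}\}+\mathbf 1\{\text{trial}\}\big(\tfrac12-\mathbf 1\{\text{success}\}\big).$$
The group therefore contributes expected regret at least
$$\frac{K}{2\ell N}\Pr[\text{open at the end}]+\frac{\mathbb ET}4.$$

The group closes through a success or through $D/2$ trials. Each has probability at most $(2/D)\mathbb E[T+F]$. So either $\mathbb ET\ge D/16$, or the group stays open with probability at least $1/2$. Summing over groups, the regret is at least
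$$\min\Big\{\frac{\ell D}{64},\frac K{4N}\Big\}\ge\frac{KA\ell}{256R}.\qquad∎$$

**Proof of Theorem 2(b) and (c).** Put $\epsilon=\frac18\sqrt{A\ell/(K+n)}\le\frac18$. There are $\ell$ step-2 states, and each state $x$ has a special action $a_x$. That action has feature $(\frac12+\epsilon,\frac12-\epsilon)$, and the others have $(\frac12,\frac12)$. The coordinates are the probabilities of two step-3 states, which have one-hot features and rewards 1 and 0. The class $\Phi$ lists all $A^\ell$ choices.

Fix $x$ and the other special actions. Let $\mathbb E_0$ refer to the model with no special action at $x$, and let $n_a$ count all plays of $(x,a)$. Then $\sum_a\mathbb E_0n_a\le(K+n)/\ell$.

One transition from the special pair has KL divergence $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$. A Bernoulli utility is a randomized function of an independent copy of that transition, so it at most doubles the divergence. By Pinsker's and Jensen's inequalities,
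$$\frac1A\sum_a\mathbb E_{a_x=a}\Big[\frac1K\sum_k\pi_2^k(a\mid x)\Big]\le\frac1A+2\epsilon\sqrt{\frac{K+n}{A\ell}}\le\frac34.$$
Averaging over $x$ and the special actions gives regret at least $K\epsilon/4$, which proves (b).

For (c), take one step-2 state and two actions with known one-hot features, duplicating them to reach $A$ actions. Place the unknown advantage $\epsilon$ in $\mu_2$. The same calculation applies with $\ell=1$ and two actions. ∎

## G Auxiliary Lemmas

**Lemma 7 (Anchors drawn from the data; cf. Z. Zhou, 2026).** Let $X_t$ be adapted to $(\mathcal G_t)$, with each $X_t$ either a pair or empty. Suppose that its conditional law given $\mathcal G_{t-1}$ is dominated, on pairs, by a deterministic measure of mass at most $M$. For each $\rho$-tuple $y$, let $\kappa_t(y)\in[0,\bar\kappa]$ be adapted and jointly measurable, with $\mathbb E[\kappa_t(y)\mid\mathcal G_{t-1}]\le1$. Then for distinct $t_1,\dots,t_\rho\le T$,
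$$\mathbb E\prod_{t\le T}\kappa_t(X_{t_1},\dots,X_{t_\rho})\le(\bar\kappa M)^\rho,$$
where the product is zero if some $X_{t_l}$ is empty.

*Proof.* Induct on $\rho$, the case $\rho=0$ being immediate. Let $t_\rho$ be the largest index. The factors after $t_\rho$ integrate to at most 1, and the factor at $t_\rho$ is at most $\bar\kappa$. Integrating $X_{t_\rho}$ against its dominating measure $\nu$ leaves at most
$$\bar\kappa\int\mathbb E\prod_{t<t_\rho}\kappa_t(X_{t_1},\dots,X_{t_{\rho-1}},y)\,\nu(dy)\le\bar\kappa M(\bar\kappa M)^{\rho-1}.\qquad∎$$

**Lemma 8 (Softmax comparator).** There is a softmax policy $\pi^\circ$, with step-$h$ logits in $\mathcal F_h$ taking values in $[0,U]$, such that $V_r^{\pi^\circ}\ge V_r^{\pi^\star}-H/K$ and $V_g^{\pi^\circ}\ge b-H/K$.

*Proof.* Put $\tau=1/(K\log A)$. For $t\in[0,1]$, define $V^t_{H+1}=0$ and
$$Q_h^t=(1-t)r_h+tg_h+P_hV_{h+1}^t,\qquad V_h^t(s)=\tau\log\sum_ae^{Q^t_h(s,a)/\tau}.$$
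The logits $Q^t_h/\tau$ lie in $\mathcal F_h$ and take values in $[0,U]$. Their softmax policy $\pi_t$ maximizes $(1-t)V_r^\pi+tV_g^\pi$ plus $\tau$ times the expected total entropy. The entropy term lies in $[0,H/K]$.

Let $x(t)=V_r^{\pi_t}-V_r^{\pi^\star}+H/K$ and $y(t)=V_g^{\pi_t}-b+H/K$. Comparing with $\pi^\star$ gives $(1-t)x(t)+ty(t)\ge0$. Both functions are continuous. The closed sets $\{x\ge0\}\ni0$ and $\{y\ge0\}\ni1$ cover $[0,1]$, so they intersect. ∎

**Standard inequalities.** For adapted $Y_k\in[0,1]$, each of the following holds with probability at least $1-\delta'$, simultaneously for all partial sums:
$$\sum_kY_k\le2\sum_k\mathbb E_kY_k+\log\frac1{\delta'},\qquad\sum_k\mathbb E_kY_k\le2\sum_kY_k+2\log\frac1{\delta'}.\tag{8}$$
Both follow from Ville's inequality, since $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$.

If $\Sigma_1\succ0$ and $\Sigma_{k+1}=\Sigma_k+x_kx_k^\top$, the elliptical potential lemma (Abbasi-Yadkori et al., 2011) states that
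$$\sum_{k\le K}\min\{1,\|x_k\|^2_{\Sigma_k^{-1}}\}\le2\log\frac{\det\Sigma_{K+1}}{\det\Sigma_1}.\tag{9}$$
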